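\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{Global exact boundary controllability of the cubic biharmonic Schr\"odinger equation in any time, critical parameters included}
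\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the equation $i\partial_ty=-\partial_x^4y+\gamma\partial_x^2y+\kappa|y|^2y$ on a bounded interval with hinged ends. The only control is the value of $\partial_x^2y$ at the left end. For $\kappa=0$, Ammari and Bouzidi showed that exact controllability fails precisely when $\gamma$ lies in a countable critical set. We prove that for every $\kappa\neq0$ and every real $\gamma$, any state in $L^2$ can be steered exactly to any other in any positive time, with no smallness assumption. We also determine the order of the cost of null controls in $H^{1/4}(0,T)$ for small data. It is the cube root of the size of the data in the directions lost by the linear equation, and it is linear in the orthogonal directions. The proofs use a cubic interaction of boundary layers and a six-wave resonance based on the identity $3^4+5^4+8^4=2\cdot7^4$.
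\end{abstract}

\noindent{\it 2020 Mathematics Subject Classification.} 93B05, 35Q55, 93C20, 35C20.\\
{\it Key words and phrases.} Biharmonic Schr\"odinger equation, Kerr nonlinearity, boundary control, critical parameters, geometric optics.

\section{Introduction and main results}

Let $\ell>0$, $\gamma\in\R$ and $\kappa\in\CC$. This paper deals with the control system
\begin{equation}\label{sys}
\begin{cases}
i\partial_ty=-\partial_x^4y+\gamma\partial_x^2y+\kappa|y|^2y,&(t,x)\in(0,T)\times(0,\ell),\\
y(t,0)=y(t,\ell)=\partial_x^2y(t,\ell)=0,\quad \partial_x^2y(t,0)=f(t),&t\in(0,T),\\
y(0,x)=y_0(x),&x\in(0,\ell),
\end{cases}
\end{equation}
in which the state $y$ and the control $f$ are complex valued. For $y_0\in L^2(0,\ell)$ and $f\in L^2(0,T)$, solutions are understood in the mild sense \eqref{mild}, in the class
\[
\cX_T=C([0,T];L^2(0,\ell))\cap L^4((0,T)\times(0,\ell)),
\]
where they are unique. We say that $f$ \emph{steers $y_0$ to $y_1$} in time $T$ if the solution exists on $[0,T]$ and $y(T)=y_1$. System \eqref{sys} is \emph{exactly controllable in $L^2$ at time $T$} if such an $f$ exists for all $y_0,y_1\in L^2(0,\ell)$.

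The equation goes back to Karpman \cite{Ka} and to Karpman and Shagalov \cite{KS}. It describes light beams under fourth-order dispersion, and the cubic term is the Kerr effect.

For the linear equation with clamped ends, boundary controllability was proved by Zheng and Zhou \cite{ZZ} and, for variable coefficients, by Ammari and Bouzidi \cite{AB0}. The hinged problem behaves differently. Ammari and Bouzidi \cite{AB} proved that for $\kappa=0$ and $\gamma<0$, System \eqref{sys} is exactly controllable in $H^{-1}(0,\ell)$, with controls in $L^2(0,T)$, if and only if $\gamma$ avoids the set
\[
\Gamma^*=\Big\{-\frac{\pi^2}{\ell^2}(p^2+q^2)\ :\ p,q\in\N^*,\ p<q\Big\}.
\]
For the nonlinear fourth-order equation, Capistrano-Filho and Cavalcante \cite{CC} treated internal controls on the circle, and Song, Zheng and Zhou \cite{SZZ} treated internal controls on compact manifolds. These works reach large data through stabilization, so that the control time depends on the size of the data. Global results in small time have recently appeared for second-order equations: see \cite{ZL} for Lipschitz and logarithmic nonlinearities, \cite{Ne} for bilinear controls, and \cite{NLS} for a localized internal control on the circle. We know of no earlier controllability result for \eqref{sys} with $\kappa\ne0$ that covers large data, or that covers $\gamma\in\Gamma^*$ even for small data.

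We show that the Kerr term removes the obstruction found in \cite{AB}, globally and in any time. Put
\[
k_n=\frac{n\pi}{\ell},\qquad \Phi_n(x)=\sqrt{\frac2\ell}\,\sin(k_nx),\qquad \la_n=k_n^4+\gamma k_n^2,
\]
and let $S(t)$ be the free linear group, $S(t)\Phi_n=e^{i\la_nt}\Phi_n$. Let $\cM$ be the span of the functions
\begin{equation}\label{Psi}
\Psi_{p,q}=\frac{q\Phi_p-p\Phi_q}{\sqrt{p^2+q^2}},\qquad 1\le p<q,\quad k_p^2+k_q^2=-\gamma .
\end{equation}
This space has finite dimension, and $\cM\neq\{0\}$ exactly when $\gamma\in\Gamma^*$. We write $P$ for the orthogonal projection of $L^2(0,\ell)$ onto $\cM$, and for its extension to $H^{-1}(0,\ell)$. Finally, let
\[
\cU_T=H^{1/4}(0,T)\cap C_c(0,T).
\]

\begin{theorem}\label{main}
Let $T>0$ and $\gamma\in\R$.
\begin{itemize}
\item[\bf(a)] Let $\kappa\neq0$. For all $y_0,y_1\in L^2(0,\ell)$, there is a control $f\in\cU_T$ that steers $y_0$ to $y_1$ in time $T$.
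\item[\bf(b)] Let $\kappa=0$ and $y_0,y_1\in H^{-1}(0,\ell)$. Some $f\in L^2(0,T)$ steers $y_0$ to $y_1$ in time $T$, with a solution in $C([0,T];H^{-1}(0,\ell))$, if and only if $Py_1=PS(T)y_0$. If this condition holds and $y_0,y_1\in L^2(0,\ell)$, one can take $f\in\cU_T$, and the solution is then in $\cX_T$.
\end{itemize}
In particular, System \eqref{sys} is exactly controllable in $L^2$ at time $T$ if and only if $\kappa\neq0$ or $\gamma\notin\Gamma^*$.
\end{theorem}

Part (b) is the theorem of \cite{AB}, with the reachable states made explicit. The new statement is (a). It is formulated in $L^2$ because the cubic term is not defined on $H^{-1}$.

Although the critical set no longer affects controllability, it determines the cost for small data. Here and below $\|\cdot\|$ is the norm of $L^2(0,\ell)$. Let $\mathcal C_T(y_0)$ be the infimum of $\|f\|_{H^{1/4}(0,T)}$ over the controls $f\in H^{1/4}(0,T)$ that steer $y_0$ to $0$ in time $T$.

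\begin{theorem}\label{cost}
Let $T>0$, $\gamma\in\R$ and $\kappa\neq0$. There are $r,C>0$, depending on $T,\ell,\gamma,\kappa$, such that for $\|y_0\|\le r$,
\[
C^{-1}\big(\|y_0\|+\|Py_0\|^{1/3}\big)\le \mathcal C_T(y_0)\le C\big(\|y_0\|+\|Py_0\|^{1/3}\big).
\]
The upper bound is achieved by a control in $\cU_T$.
\end{theorem}

Theorem \ref{cost} rests on the power series method, which Coron and Cr\'epeau \cite{CoCr} introduced for the Korteweg--de Vries equation at critical lengths. For that equation, local controllability in small time can fail \cite{CKN}. Here two oscillating boundary layers recover all the lost directions in any time. Oscillating controls and a cubic term are also used by Bournissou \cite{Bo} for a bilinear problem.

For large data, we send in from $x=0$ wave packets with wave numbers $3/h$, $5/h$, $7/h$, $8/h$ and amplitude $h^{-7/5}$, where $h$ is small. They are reflected at $x=\ell$ and absorbed by the control within a time of order $h^3$. They have no nontrivial four-wave resonance. However, two successive cubic interactions produce a nonoscillating term, because
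\begin{equation}\label{res}
3+5-8=7-7,\qquad 3^4+5^4+8^4=7^4+7^4 .
\end{equation}
This term stays behind when the packets have left, and we can prescribe it. Generating new directions by large fast controls is the idea of Agrachev and Sarychev \cite{AS}. The creation of a zero mode by resonance in geometric optics was used to prove norm inflation by Carles, Dumas and Sparber \cite{CDS} and by Carles and Kappeler \cite{CK}.

Section \ref{s2} contains the spectral facts and the linear estimates. Section \ref{s3} proves Theorem \ref{cost}. Section \ref{s4} proves approximate controllability for large data, and Section \ref{s5} completes the proof of Theorem \ref{main}.

\section{Spectral analysis and linear estimates}\label{s2}

We write $\br{a}=1+|a|$ and $N(y)=|y|^2y$, and $(\cdot,\cdot)$ is the scalar product of $L^2(0,\ell)$. Let $\cA=\partial_x^4-\gamma\partial_x^2$ with homogeneous hinged conditions. Then $(\Phi_n)_{n\ge1}$ is an orthonormal basis, $\cA\Phi_n=\la_n\Phi_n$, and $b_n:=\Phi_n'(0)=\sqrt{2/\ell}\,k_n$. The identity
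\[
\la_n-\la_j=(k_n^2-k_j^2)(k_n^2+k_j^2+\gamma)
\]
gives, for some $c>0$,
\begin{equation}\label{gap}
\br{\la_n-\la_j}\ge c\,|n-j|\,(n+j)^3,\qquad n,j\ge1 .
\end{equation}
It also shows that the eigenvalues are simple, except for one double eigenvalue $\la_p=\la_q$ for each pair in \eqref{Psi}. Thus the $\Psi_{p,q}$ are orthonormal eigenfunctions with distinct eigenvalues, and $P$ commutes with $S(t)$. Each $\Psi=\Psi_{p,q}$ satisfies
\begin{equation}\label{jet}
\Psi(0)=\Psi'(0)=\Psi''(0)=0,\qquad \Psi'''(0)\neq0 .
\end{equation}

We use two classical facts on real exponents $\mu_j$ and a bounded interval $I$ of positive length; see \cite{Ha,KL}.
\begin{itemize}
\item[(I1)] If each interval of length one contains at most $M$ of the $\mu_j$, counted with multiplicity, then $\int_I|\sum d_je^{i\mu_jt}|^2dt\le C_{I,M}\sum|d_j|^2$.
\item[(I2)] If $(\mu_j)_{j\ge1}$ is strictly increasing and $\mu_{j+1}-\mu_j\to\infty$, then also $\int_I|\sum d_je^{i\mu_jt}|^2dt\ge c\sum|d_j|^2$ for some $c>0$.
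\end{itemize}
By \eqref{gap}, both apply to the distinct eigenvalues of $\cA$.

Define
\[
\cB f(t)=i\sum_{n\ge1}b_n\Big(\int_0^te^{i\la_n(t-t')}f(t')\,dt'\Big)\Phi_n,\qquad
\cD F(t)=-i\int_0^tS(t-t')F(t')\,dt'.
\]
Since $qb_p=pb_q$, we have
\begin{equation}\label{PB}
P\cB f=0 .
\end{equation}
Let $V$ be smooth, with $V(t,0)=V(t,\ell)=\partial_x^2V(t,\ell)=0$. Integration by parts against each $\Phi_n$ gives
\begin{equation}\label{smooth}
V=S(\cdot)V(0)+\cB\big(\partial_x^2V(\cdot,0)\big)+\cD\big(i\partial_tV+\partial_x^4V-\gamma\partial_x^2V\big).
\end{equation}
Accordingly, a solution of \eqref{sys} is a function $y\in\cX_T$ that satisfies, coefficient by coefficient,
\begin{equation}\label{mild}
y=S(\cdot)y_0+\cB f+\kappa\,\cD N(y).
\end{equation}
For $\kappa=0$, this formula also defines the solution with data in $H^{-1}(0,\ell)$. Solutions on consecutive time intervals can be concatenated. The initial boundary value problem is studied in \cite{LZ}; we prove directly the estimates that we need.

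\begin{lemma}\label{str}
For each $T>0$ there is $C$ such that, for $0<\tau\le T$,
\[
\|S(\cdot)z\|_{\cX_\tau}\le C\|z\|,\qquad
\|\cD F\|_{\cX_\tau}\le C\|F\|_{L^1_tL^2_x},\qquad
\|\cD F\|_{\cX_\tau}\le C\|F\|_{L^{4/3}_{t,x}} .
\]
\end{lemma}

\begin{proof}
We follow Zygmund's argument \cite{Zy}. Write the odd extension of $S(t)z$ as $u=\sum_{n\in\Z}c_ne^{i(k_nx+\la_nt)}$. Then
\[
\int_{-\ell}^{\ell}|u|^4dx=2\ell\sum_{j\in\Z}\Big|\sum_{n\in\Z}c_nc_{j-n}e^{i(\la_n+\la_{j-n})t}\Big|^2 .
\]
With $d=|2n-j|$, we have
\[
\la_n+\la_{j-n}=\Big(\frac{k_j^4}8+\frac{\gamma k_j^2}2\Big)+\frac34k_j^2k_d^2+\Big(\frac{k_d^4}8+\frac{\gamma k_d^2}2\Big).
\]
Beyond a threshold independent of $j$, this expression increases by at least $1$ when $d$ increases by $1$. Hence (I1) applies to each inner sum with $M$ independent of $j$, and $\|u\|_{L^4_{t,x}}^4\le C\sum_{j,n}|c_nc_{j-n}|^2\le C\|z\|^4$. This proves the first estimate, and Minkowski's inequality gives the second.

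By duality, $\|\int_IS(-t)F(t)dt\|\le C\|F\|_{L^{4/3}(I\times(0,\ell))}$ for every interval $I\subset(0,T)$. This gives the $C_tL^2_x$ part of the third estimate. It also shows that $F\mapsto\int_0^\tau S(t-t')F(t')dt'$ is bounded from $L^{4/3}_{t,x}$ to $L^4_{t,x}$. Since $4/3<4$, the Christ--Kiselev lemma \cite{ChK} allows us to restrict this integral to $t'<t$.
\end{proof}

By H\"older's inequality,
\begin{equation}\label{lip}
\|\cD(N(y)-N(\tilde y))\|_{\cX_\tau}\le C\big(\|y\|_{L^4_{t,x}}+\|\tilde y\|_{L^4_{t,x}}\big)^2\|y-\tilde y\|_{L^4_{t,x}} .
\end{equation}
Applying this on successive short intervals, we see that \eqref{mild} has at most one solution in $\cX_T$.

\begin{lemma}\label{adm}
The operator $\cB$ is bounded from $H^{1/4}(0,T)$ to $\cX_T$.
\end{lemma}

\begin{proof}
Let $\omega=2\pi/T$ and $f=\sum_{m\in\Z}f_me^{i\omega mt}$. Since $1/4<1/2$, the quantity $\sum\br{m}^{1/2}|f_m|^2$ is equivalent to $\|f\|^2_{H^{1/4}}$. Let $m_n=\lfloor\la_n/\omega\rfloor$ and $z_j=(b_nf_{m_n+j})_{n\ge1}$. Coefficient by coefficient, $\cB f=\sum_{j\in\Z}y^j$, where
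\[
y^j(t)=i\sum_nz_{j,n}\Big(\int_0^te^{i\la_n(t-t')}e^{i\omega(m_n+j)t'}dt'\Big)\Phi_n .
\]
We claim that $\|y^j\|_{\cX_T}\le C\br{j}^{-1}\|z_j\|_{\ell^2}$. For $|j|\le1$ this follows from Lemma \ref{str}. For $|j|\ge2$,
\[
y^j(t)=\sum_n\frac{z_{j,n}}{\omega(m_n+j)-\la_n}\big(e^{i\omega jt}e^{i\omega m_nt}-e^{i\la_nt}\big)\Phi_n ,
\]
and the denominators have modulus at least $\omega(|j|-1)$. A function $\sum d_ne^{i\omega m_nt}\Phi_n$ is a free solution plus $\cD F$ with $\|F(t)\|\le\omega\|d\|_{\ell^2}$, so its norm in $\cX_T$ is at most $C\|d\|_{\ell^2}$. The claim follows.

By the Cauchy--Schwarz inequality,
\[
\Big(\sum_j\|y^j\|_{\cX_T}\Big)^2\le C\sum_j\br{j}^{-7/8}\|z_j\|_{\ell^2}^2=C\sum_m|f_m|^2\sum_nb_n^2\br{m-m_n}^{-7/8}.
\]
It remains to bound the inner sum by $C\br{m}^{1/2}$. If $n\ge C_1\br{m}^{1/4}$ with $C_1$ large, then $\br{m-m_n}\ge cn^4$, and these terms contribute at most $C\sum n^{-3/2}$. For the other terms, $b_n^2\le C\br{m}^{1/2}$. Let $n'$ minimize $|m-m_{n'}|$. Then $2|m-m_n|\ge|m_n-m_{n'}|$, so \eqref{gap} gives $\br{m-m_n}\ge c\br{n-n'}^4$. Hence $\sum_n\br{m-m_n}^{-7/8}\le C$, as required.
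\end{proof}

\begin{proposition}\label{lin}
There is a bounded linear map $\cR$ from $\cM^\perp\subset L^2(0,\ell)$ to $H^{1/4}(0,T)$, with values in $\cU_T$, such that $(\cB\cR z)(T)=z$ for all $z\in\cM^\perp$.
\end{proposition}

\begin{proof}
Fix $\eta\in C_c^\infty(0,T)$ with $\eta\ge0$ and $\int\eta=1$. For $z=\sum z_n\Phi_n\in L^2(0,\ell)$, put
\[
g_z(t)=\sum_nb_n^{-1}z_ne^{i\la_nt},\qquad f_z=\eta g_z .
\]
The series converges absolutely, so $f_z\in C_c(0,T)$. In the notation of the previous proof, $\br m^{1/4}\le Cb_n\br{m-m_n}^{1/4}$. The rapid decay of $\hat\eta$ therefore gives
\[
\br{m}^{1/4}|(f_z)_m|\le C\sum_n\br{m-m_n}^{-2}|z_n| .
\]
By Schur's test, $\|f_z\|_{H^{1/4}}\le C\|z\|$.

We have $S(-T)(\cB f_z)(T)=i(z+Kz)$, where $K$ has zero diagonal and
\[
K_{jn}=\frac jn\int_0^T\eta(t)e^{i(\la_n-\la_j)t}dt=O\big((n+j)^{-2}\big),\qquad j\neq n,
\]
by \eqref{gap}. Thus $K$ is a Hilbert--Schmidt operator. If $z+Kz=0$, then $f_z$ is orthogonal to every $e^{i\la_jt}$, and so $\int\eta|g_z|^2=0$. By (I2), $\sum_{n:\la_n=\la}z_n/b_n=0$ for each eigenvalue $\la$. Hence $\dim\ker(I+K)\le\dim\cM$. By the Fredholm alternative, the range of $I+K$ has codimension at most $\dim\cM$. It lies in $\cM^\perp$ by \eqref{PB}, so it equals $\cM^\perp$. Consequently $z\mapsto(\cB f_z)(T)$ maps $L^2(0,\ell)$ onto $\cM^\perp$. We obtain $\cR$ by composing a bounded right inverse of this map with $z\mapsto f_z$.
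\end{proof}

\section{Local controllability and proof of Theorem \ref{cost}}\label{s3}

In this section $\kappa\ne0$. We first construct linear trajectories from $0$ to $0$ along which the cubic term moves the state in a prescribed direction of $\cM$.

\begin{lemma}\label{layer}
There is a continuous map $\psi\mapsto f^\psi$ from the closed unit ball of $\cM$ to $H^{1/4}(0,T)$, with values in $\cU_T$, such that $v^\psi=\cB f^\psi$ satisfies
\[
v^\psi(T)=0,\qquad \big\|\kappa P\,\cD N(v^\psi)(T)-\psi\big\|\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
If $\cM=\{0\}$, take $f^0=0$. Assume now that $\cM\ne\{0\}$.

\emph{Step 1: two boundary layers.} Let $h>0$ be small. For $m=1,2$, put $\omega_m=4mh^{-4}$ and $\mu_m=m^{1/4}$. Let $\zeta_m$ be the root of $\zeta^4-\gamma\zeta^2+\omega_m=0$ for which $h\zeta_m\to(1-i)\mu_m$ as $h\to0$, and set
\[
B_m(x)=\operatorname{Im}\frac{\sinh(\zeta_m(\ell-x))}{\sinh(\zeta_m\ell)} .
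\]
Then $B_m''''-\gamma B_m''+\omega_mB_m=0$ and $B_m(0)=B_m(\ell)=B_m''(\ell)=0$. Moreover,
\begin{equation}\label{Bm}
|B_m(x)|\le Ce^{-x/(2h)},\qquad \lim_{h\to0}B_m(hX)=e^{-\mu_mX}\sin(\mu_mX).
\end{equation}
Let $\alpha_1,\alpha_2$ range over a bounded subset of a finite-dimensional subspace of $C_c^\infty(0,T)$, independent of $h$. All the estimates and limits below are uniform over this set. Put
\[
V=\sum_{m=1}^2\alpha_m(t)e^{-i\omega_mt}B_m(x),\qquad \tilde f=\partial_x^2V(\cdot,0)\in C_c^\infty(0,T).
\]
By \eqref{smooth}, $V=\cB\tilde f+\cD R$ with $R=\sum i\alpha_m'e^{-i\omega_mt}B_m$. With $G_m=(\cA+\omega_m)^{-1}B_m$, an integration by parts in time gives
\[
\cD R=\sum_m i\alpha_m'e^{-i\omega_mt}G_m+\cD\Big(\sum_m\alpha_m''e^{-i\omega_mt}G_m\Big).
\]
By \eqref{Bm}, $|(G_m,\Phi_n)|\le Ch(n^4+h^{-4})^{-1}$. The Hausdorff--Young inequality
\begin{equation}\label{HY}
\Big\|\sum d_n\Phi_n\Big\|_{L^4(0,\ell)}\le C\|d\|_{\ell^{4/3}}
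\end{equation}
then gives $\|G_m\|_{L^4}\le Ch^{17/4}$, and so $\|\cD R\|_{\cX_T}\le Ch^{17/4}$. Since $V(T)=0$, the vector $(\cB\tilde f)(T)\in\cM^\perp$ is also $O(h^{17/4})$. Set $f=\tilde f-\cR\big((\cB\tilde f)(T)\big)$ and $v=\cB f$. Then $v(T)=0$ and $\|v-V\|_{\cX_T}\le Ch^{17/4}$. As $V$ is bounded, \eqref{lip} yields
\begin{equation}\label{vV}
\|\cD N(v)(T)-\cD N(V)(T)\|=o(h^4).
\end{equation}

\emph{Step 2: the cubic term.} Let $\Psi$ be one of the functions \eqref{Psi}, with eigenvalue $\la_\Psi$. By \eqref{jet}, \eqref{Bm} and dominated convergence, each quantity $h^{-4}\int_0^\ell B_{m_1}B_{m_2}B_{m_3}\Psi\,dx$ has a finite limit. In $N(V)$, it is multiplied by $\alpha_{m_1}\bar\alpha_{m_2}\alpha_{m_3}e^{-4i(m_1-m_2+m_3)t/h^4}$. By the Riemann--Lebesgue lemma, only $(m_1,m_2,m_3)=(1,2,1)$ contributes to the limit of the time integral. With \eqref{vV}, we get
\begin{equation}\label{lim}
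\lim_{h\to0}h^{-4}\big(\kappa\cD N(v)(T),\Psi\big)=-\frac{i\kappa J\,\Psi'''(0)}6\int_0^Te^{i\la_\Psi(T-t)}\alpha_1^2\,\bar\alpha_2\,dt,
\end{equation}
where, with $\mu=2^{1/4}$,
\[
J=\int_0^\infty X^3e^{-(2+\mu)X}\sin^2X\,\sin(\mu X)\,dX .
\]
Now $4\sin^2X\sin(\mu X)=2\sin(\mu X)+\sin((2-\mu)X)-\sin((2+\mu)X)$, and
\[
\int_0^\infty X^3e^{-aX}\sin(bX)\,dX=\frac{24ab(a^2-b^2)}{(a^2+b^2)^4}\qquad(a>0).
\]
For $a=2+\mu$, the first two terms give positive integrals and the third gives zero. Hence $J>0$.

\emph{Step 3: choice of the amplitudes.} Fix a real $\alpha_1\in C_c^\infty(0,T)$, $\alpha_1\ne0$, and take $\bar\alpha_2=\alpha_1^2\sum_\Psi d_\Psi e^{i\la_\Psi t}$. The $\la_\Psi$ are distinct, so the Gram matrix of these exponentials for the weight $\alpha_1^4$ is invertible. We can therefore choose $(d_\Psi)$, linearly in $\psi\in\cM$, so that the right side of \eqref{lim} equals $(\psi,\Psi)$ for every $\Psi$. Fix $h$ small enough and put $f^\psi=h^{-4/3}f$.
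\end{proof}

\begin{proof}[Proof of Theorem \ref{cost}]
Put $d=\|y_0\|+\|Py_0\|^{1/3}$. We may assume $d>0$.

\emph{Upper bound.} Let $\rho=Md$, where $M\ge1$ will be chosen later. The constants $C$ and $C_0$ below do not depend on $M$. For $\psi\in\cM$ with $\|\psi\|\le1$, and $y\in\cX_T$, put
\[
\Theta(y)=S(\cdot)y_0+\kappa\cD N(y),\qquad f(y)=\rho f^\psi-\cR(I-P)\big(\Theta(y)(T)\big).
\]
By Lemmas \ref{str} and \ref{adm} and by \eqref{lip}, there is $C_0$ such that, for small $\rho$, the map $y\mapsto\Theta(y)+\cB f(y)$ is a contraction of the ball of radius $C_0\rho$ in $\cX_T$, uniformly in $\psi$. Its fixed point $y^\psi$ depends continuously on $\psi$. It solves \eqref{sys} with a control in $\cU_T$ whose $H^{1/4}$ norm is at most $C\rho$. Moreover,
\[
\|y^\psi-\rho v^\psi\|_{\cX_T}\le C(\|y_0\|+\rho^3),\qquad
y^\psi(T)=PS(T)y_0+\kappa P\,\cD N(y^\psi)(T)\in\cM .
\]
Since $\|y_0\|\le\rho/M$ and $\|Py_0\|\le\rho^3/M^3$, Lemma \ref{layer} and \eqref{lip} give
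\[
\|\rho^{-3}y^\psi(T)-\psi\|\le\tfrac12+M^{-3}+C(M^{-1}+\rho^2).
\]
Choose $M$ large and then $r$ small, so that the right side is at most $1$. Then $\psi\mapsto\psi-\rho^{-3}y^\psi(T)$ maps the closed unit ball of $\cM$ continuously into itself. By Brouwer's theorem it has a fixed point, and there $y^\psi(T)=0$. Thus $\mathcal C_T(y_0)\le CMd$.

\emph{Lower bound.} Let $f\in H^{1/4}(0,T)$ steer $y_0$ to $0$, and put $a=\|y_0\|+\|f\|_{H^{1/4}}$. There is $\delta>0$ such that, when $a\le\delta$, the contraction principle and uniqueness give $\|y\|_{\cX_T}\le Ca$. Evaluating \eqref{mild} at $T$ and using \eqref{PB}, we obtain
\[
\|y_0\|\le C\|f\|_{H^{1/4}}+Ca^3,\qquad \|Py_0\|\le Ca^3 .
\]
If $\delta$ is small enough, the first inequality gives $a\le C\|f\|_{H^{1/4}}$, and the second then gives $d\le C\|f\|_{H^{1/4}}$. If $a>\delta$ and $r\le\delta/2$, then $\|f\|_{H^{1/4}}\ge\delta/2$, and the same bound holds because $d\le r+r^{1/3}$.
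\end{proof}

\section{Approximate controllability for large data}\label{s4}

This section proves the following statement.

\begin{proposition}\label{kick}
Let $\kappa\neq0$ and $y_0\in L^2(0,\ell)$, and let $\phi=\sum_{n\le n_0}\phi_n\Phi_n$ be a finite sum. For every $\delta>0$ there are $\tau\in(0,\delta)$ and $f\in C_c^\infty(0,\tau)$ such that \eqref{sys} has a solution $y\in\cX_\tau$ with $\|y(\tau)-y_0-\phi\|<\delta$.
\end{proposition}

Let $\nu$ be a large integer, $h=\ell/(\pi\nu)$ and $\eps=h^{1/5}$. We look for an approximate solution of the form
\begin{equation}\label{Y}
Y(t,x)=\eps^{-7}u\Big(\frac t{h^3}-s_0,\,x,\,\frac xh,\,\frac t{h^4}\Big),\qquad u=\sum_{j=0}^{12}\eps^ju_j(s,x,X,\theta),
\end{equation}
where $s_0$ and the $u_j$ do not depend on $\nu$. By the chain rule,
\begin{equation}\label{chain}
i\partial_tY+\partial_x^4Y-\gamma\partial_x^2Y-\kappa N(Y)=\eps^{-12}h^{-3}\big(Lu-\kappa\eps^6N(u)\big),
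\end{equation}
where
\[
L=i\partial_\theta+ih\partial_s+(\partial_X+h\partial_x)^4-\gamma h^2(\partial_X+h\partial_x)^2=\sum_{k=0}^4\eps^{5k}L_k .
\]
The $L_k$ have constant coefficients, and each of their terms has even total order in $(x,X)$. The first two are
\[
L_0=i\partial_\theta+\partial_X^4,\qquad L_1=i\partial_s+4\partial_X^3\partial_x .
\]

\subsection{Construction of the profiles}

An \emph{amplitude} is a smooth function $a(s,x)$ on $\R\times[0,2\ell]$ that vanishes for large $|s|$. An \emph{oscillating profile} is a finite sum $\sum_{(m,p)\in\Z^2}a_{m,p}(s,x)e^{i(m\theta+pX)}$ whose amplitudes satisfy
\begin{equation}\label{odd}
a_{m,p}(s,2\ell-x)=-a_{m,-p}(s,x).
\end{equation}
Equivalently, the sum is odd under $(x,X)\mapsto(2\ell-x,-X)$. A \emph{layer} is a finite sum of terms $a(s,x)X^ne^{\zeta X}e^{im\theta}$, where $m\in\Z$, $n\ge0$ is an integer, $\operatorname{Re}\zeta<0$, and the amplitude $a$ vanishes for $x\ge\ell/2$. In both cases we call $m$ the \emph{frequency} of a term.

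A \emph{profile} is the sum of an oscillating profile and a layer. This decomposition is unique, and profiles are bounded for $X\ge0$. The class of profiles is stable under each $L_k$ and under $(u,v,w)\mapsto u\bar vw$. The oscillating part of such a product is the product of the oscillating parts.

Let $\Pi_0$ keep the terms of frequency $0$, let $\Pi_1$ keep the oscillating terms with $m=p^4\neq0$, and let $\Pi_2=I-\Pi_0-\Pi_1$. These projections act on profiles and commute with the $L_k$. Also $L_0\Pi_1=0$.

\begin{lemma}\label{solve}
Let $F$ be a profile.
\begin{itemize}
\item[\bf(a)] If $F=\Pi_1F$, there is a profile $c=\Pi_1c$ with $L_1c=F$. It contains only pairs $(m,p)$ that occur in $F$.
\item[\bf(b)] Let $F=\Pi_2F$, and let $g=\sum_{m\ne0}g_m(s)e^{im\theta}$ be a finite sum with $g_m\in C_c^\infty(\R)$. There is a profile $v=\Pi_2v$ with $L_0v=F$ and $v|_{x=X=0}=g$. It contains only frequencies that occur in $F$ or in $g$, and its oscillating amplitudes are $F_{m,p}/(p^4-m)$.
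\end{itemize}
\end{lemma}

\begin{proof}
(a) For each $p\neq0$, solve $i(\partial_s-4p^3\partial_x)a=F_{p^4,p}$ with $a(s,\ell)=0$, by integration along characteristics. These cross $[0,2\ell]$ in a bounded time, so $a$ vanishes for large $|s|$. Property \eqref{odd} follows from uniqueness for this transport problem.

(b) Divide each oscillating term by $p^4-m\ne0$. For the layer terms, note that $\partial_X^4-m$ maps $\CC[X]e^{\zeta X}$ onto itself, and that $(s,x)$ is only a parameter in $L_0$. This gives a solution $\tilde v$ of $L_0\tilde v=F$. Write $g-\tilde v|_{x=X=0}=\sum_{m\neq0}\tilde g_m(s)e^{im\theta}$. For each $m\neq0$, choose $\zeta_m$ with $\zeta_m^4=m$ and $\operatorname{Re}\zeta_m<0$. Let $\chi$ be smooth, with $\chi(0)=1$ and $\chi=0$ for $x\ge\ell/2$. Then $v=\tilde v+\chi(x)\sum\tilde g_m(s)e^{\zeta_mX}e^{im\theta}$ has the stated properties.
\end{proof}

Let $\cW=\{\pm3,\pm5,\pm7,\pm8\}$. Given $g_3,g_5,g_7,g_8\in C_c^\infty(\R)$, to be chosen in Lemma \ref{zero}, put
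\begin{equation}\label{c0}
c_0=\sum_{p\in\cW}w_p,\qquad w_p=a_pe^{i(p^4\theta+pX)},\qquad a_p(s,x)=\operatorname{sgn}(p)\,g_{|p|}\Big(s+\frac{x-\ell}{4p^3}\Big).
\end{equation}
This is a profile with $c_0=\Pi_1c_0$ and $L_1c_0=0$. Set $N_n=\sum_{j_1+j_2+j_3=n}u_{j_1}\bar u_{j_2}u_{j_3}$, and let every quantity with a negative index be zero. Using Lemma \ref{solve}, we define $u_j=c_j+v_j$, with $c_j=\Pi_1c_j$ and $v_j=\Pi_2v_j$, by
\begin{align}
L_1c_j&=\kappa\Pi_1N_{j-1}-L_2c_{j-5},&&1\le j\le12,\label{cj}\\
L_0v_j&=\kappa\Pi_2N_{j-6}-L_1v_{j-5}-L_2v_{j-10},\qquad (c_j+v_j)|_{x=X=0}=0,&&0\le j\le12.\label{vj}
\end{align}
At step $j$ the right sides involve only $u_0,\dots,u_{j-1}$, and $c_j$ is found before $v_j$. For $j\le12$, the coefficient of $\eps^j$ in $Lu-\kappa\eps^6N(u)$ is then
\begin{equation}\label{coef}
L_0u_j+L_1u_{j-5}+L_2u_{j-10}-\kappa N_{j-6}=-\kappa\Pi_0N_{j-6}.
\end{equation}

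\subsection{The six-wave resonance}

\begin{lemma}\label{arith}
\begin{itemize}
\item[\bf(a)] For real $p,q,p'$, the number $D(p,q,p')=(p-q+p')^4-p^4+q^4-p'^4$ vanishes if and only if $q\in\{p,p'\}$.
\item[\bf(b)] Let $n_3,n_5,n_7,n_8$ be integers with $\sum n_p=1$, $\sum|n_p|\le5$ and $\sum n_pp^4=0$. Then $(n_3,n_5,n_7,n_8)=(1,1,-2,1)$. In particular, $p^4-q^4+p'^4\neq0$ for all $p,q,p'\in\cW$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $D(p,q,p')=12\int_0^{p-q}\int_0^{p'-q}(q+\xi+\xi')^2\,d\xi'\,d\xi$. In (b), each $n_p$ lies in $[-2,3]$. Reduction modulo $16$ gives $n_8\equiv1$, and reduction modulo $5$ gives $n_5\equiv1$. Hence $n_5=n_8=1$. The remaining equations, $n_3+n_7=-1$ and $81n_3+2401n_7=-4721$, give $n_3=1$ and $n_7=-2$.
\end{proof}

\begin{lemma}\label{zero}
We have $\Pi_0N_n=0$ for $n\le5$. Let $F=\kappa\Pi_0N_6$, and let $\sum_pF_p(s,x)e^{ipX}$ be its oscillating part. For $\kappa$ and $\phi$ as in Proposition \ref{kick}, one can choose $g_3,g_5,g_7,g_8$ so that
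\begin{equation}\label{target}
-i\int_\R F_0(s,x)\,ds=\phi(x),\qquad 0\le x\le\ell .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the lower orders.} We claim that $c_0,\dots,c_6$ contain only pairs $(p^4,p)$ with $p\in\cW$, and that $v_0,\dots,v_5$ are layers with frequencies in $\{3^4,5^4,7^4,8^4\}$. Let $j\le6$, and assume the claim for all smaller indices. The oscillating terms of $N_{j-1}$ have pairs $(p^4-q^4+p'^4,\,p-q+p')$ with $p,q,p'\in\cW$. By Lemma \ref{arith}(a), $\Pi_1$ keeps only those with $q\in\{p,p'\}$. So the claim for $c_j$ follows from \eqref{c0}, \eqref{cj} and Lemma \ref{solve}(a). For $j\le5$, equation \eqref{vj} reads $L_0v_j=-L_1v_{j-5}$, and the claim for $v_j$ follows from Lemma \ref{solve}(b).

By Lemma \ref{arith}(b), a product $u\bar vw$ of three of these profiles has no term of frequency $0$. Hence $\Pi_0N_n=0$ for $n\le5$, and
\[
\Pi_0N_6=\Pi_0\big(2|u_0|^2v_6+u_0^2\bar v_6\big).
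\]
The oscillating part of $u_0$ is $c_0$. Since $v_1$ is a layer, \eqref{vj} shows that the oscillating part of $v_6$ is
\[
v_6^{\rm osc}=\kappa\sum_{\substack{p,q,p'\in\cW\\ q\notin\{p,p'\}}}\frac{w_p\bar w_qw_{p'}}{D(p,q,p')} .
\]

\emph{Step 2: the interaction coefficient.} By Step 1, $F_0$ is the part of $\kappa\big(2|c_0|^2v_6^{\rm osc}+c_0^2\,\overline{v_6^{\rm osc}}\big)$ that is independent of $\theta$ and $X$. It is a combination of monomials $w_{p_1}w_{p_2}w_{p_3}\bar w_{q_1}\bar w_{q_2}$. By Lemma \ref{arith}(b), independence of $\theta$ forces $\{|p_1|,|p_2|,|p_3|\}=\{3,5,8\}$ and $|q_1|=|q_2|=7$. Then
\[
p_1+p_2+p_3\in\{0,\pm6,\pm10,\pm16\},\qquad q_1+q_2\in\{0,\pm14\},
\]
and independence of $X$ forces both sums to vanish. In view of \eqref{res} and \eqref{odd}, exactly two monomials remain:
\[
Z(s,x)=a_3a_5a_{-8}\,\overline{a_7a_{-7}}\qquad\text{and}\qquad a_{-3}a_{-5}a_8\,\overline{a_7a_{-7}}=-Z(s,2\ell-x).
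\]
They have the same coefficient, because $D$ is even.

We compute the coefficient of $Z$. Write $\{3,5,-8\}=\{p,p',p''\}$. In $2|c_0|^2v_6^{\rm osc}$, the factor $|c_0|^2$ supplies $w_p\bar w_q$ with $q=\pm7$. The factor $v_6^{\rm osc}$ supplies the other three waves, in two orders, with denominator
\[
D(p',-q,p'')=(p-q)^4+p^4-7^4 .
\]
In $c_0^2\,\overline{v_6^{\rm osc}}$, the factor $c_0^2$ supplies $w_{p'}w_{p''}$ in two orders. The other factor supplies $\bar w_7w_p\bar w_{-7}$ in two orders, with denominator $D(7,p,-7)=2(p^4-7^4)$. Therefore
\begin{equation}\label{F0}
F_0(s,x)=\Lambda\big(Z(s,x)-Z(s,2\ell-x)\big),\qquad\Lambda=4\kappa(\kappa\sigma_1+\bar\kappa\sigma_2),
\end{equation}
where
\begin{align*}
\sigma_1&=-\frac1{2064}+\frac1{7680}-\frac1{1760}+\frac1{18960}+\frac1{52320}+\frac1{1696},\\
\sigma_2&=-\frac1{4640}-\frac1{3552}+\frac1{3390}.
\end{align*}
These numbers satisfy $-2.7<10^4\sigma_1<-2.6$ and $-2.1<10^4\sigma_2<-2$. Thus $|\sigma_1|\ne|\sigma_2|$, and $\Lambda\neq0$ for every $\kappa\in\CC\setminus\{0\}$.

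\emph{Step 3: choice of the packets.} Let $\beta=\frac1{108}-\frac1{500}$. Choose an even function $g_3\ge0$ of integral one, supported in so small a subinterval of $[-1,1]$ that
\[
\rho_n:=\int g_3(\xi)\cos(k_n\xi/\beta)\,d\xi\neq0\qquad\text{for }n\le n_0 .
\]
Let $\chi_0\in C_c^\infty(\R)$ equal $1$ on $[-1-\ell,1+\ell]$. Regarding the $\Phi_n$ as functions on $\R$, put
\[
g_7=g_8=\chi_0,\qquad g_5(\xi)=\frac{i}{2\Lambda}\,\chi_0(\xi)\sum_{n\le n_0}\frac{\phi_n}{\rho_n}\,\Phi_n\Big(\ell-\frac\xi\beta\Big).
\]
On the support of $a_3$, all the factors $\chi_0$ in $Z$ equal $1$. With $\xi=s+(x-\ell)/108$, we find for $0\le x\le2\ell$ that
\[
\int Z\,ds=\int g_3(\xi)\,g_5\big(\xi-\beta(x-\ell)\big)\,d\xi=\frac{i}{2\Lambda}\sum_{n\le n_0}\frac{\phi_n}{\rho_n}\int g_3(\xi)\,\Phi_n\Big(x-\frac\xi\beta\Big)d\xi=\frac{i\phi(x)}{2\Lambda}.
\]
Since $\phi(2\ell-x)=-\phi(x)$, \eqref{F0} gives \eqref{target}.
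\end{proof}

\subsection{Passage to an exact solution}

\begin{proof}[Proof of Proposition \ref{kick}]
Fix the profiles given by Lemma \ref{zero}. Choose $s_0$ so that they are all supported in $|s|<s_0$, put $\tau=2s_0h^3$, and define $Y$ by \eqref{Y}. Space-time norms are taken on $(0,\tau)\times(0,\ell)$. The constants do not depend on $\nu$, and limits are taken as $\nu\to\infty$.

\emph{Step 1: the approximate solution.} The function $Y$ is smooth and vanishes near $t=0$ and $t=\tau$. By \eqref{vj}, $Y(t,0)=0$. Since $2\ell/h\in2\pi\Z$, property \eqref{odd} makes the oscillating part of $Y$ odd about $x=\ell$. The layers vanish near this point, so $Y(t,\ell)=\partial_x^2Y(t,\ell)=0$. Our control is
\[
f=\partial_x^2Y(\cdot,0)\in C_c^\infty(0,\tau).
\]
By \eqref{coef} and Lemma \ref{zero}, $Lu-\kappa\eps^6N(u)=-\eps^{12}F+O(\eps^{13})$ uniformly. Hence \eqref{smooth} and \eqref{chain} give
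\begin{equation}\label{Yeq}
Y=\cB f+\kappa\cD N(Y)-\cD G,\qquad G(t,x)=h^{-3}\Big[F\Big(\frac t{h^3}-s_0,x,\frac xh\Big)+O(\eps)\Big].
\end{equation}
Although $Y$ is large, the time interval is so short that
\begin{equation}\label{small}
\|Y\|_{L^2_tL^\infty_x}\le C\eps^{-7}h^{3/2}=C\eps^{1/2}.
\end{equation}

\emph{Step 2: the effect of $G$.} We claim that $w^0=S(\cdot)y_0+\cD G$ satisfies
\begin{equation}\label{w0}
\|w^0\|_{L^\infty_tL^2_x}\le C,\qquad\|w^0\|_{L^4_{t,x}}\to0,\qquad\|w^0(\tau)-y_0-\phi\|\to0 .
\end{equation}
Since $S(\cdot)y_0\in\cX_1$ and $\tau\to0$, the $L^4_{t,x}$ norm of $S(\cdot)y_0$ tends to $0$, and $S(\tau)y_0\to y_0$. The layer part of $F$ and the remainder contribute $O(h^{1/2}+\eps)$ to $G$ in $L^1_tL^2_x$. By Lemma \ref{str}, they contribute $o(1)$ to $\cD G$ in $\cX_\tau$.

There remain finitely many terms $G_p=h^{-3}F_p(t/h^3-s_0,x)e^{ipx/h}$. Fix $p$, and let $e_n(s)$ be the coefficient of $\Phi_n$ in $F_p(s,x)e^{ipx/h}$. Since $p/h=p\nu\pi/\ell$, an integration by parts in $x$ gives
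\[
|e_n(s)|+|e_n'(s)|\le C\br{n-|p|\nu}^{-1}.
\]
The coefficients of $\cD G_p(t)$ obey the same bound. By \eqref{HY}, $\cD G_p(t)$ is bounded in $L^4(0,\ell)$, uniformly in $t$ and $\nu$. Thus $\cD G_p$ is bounded in $L^\infty_tL^2_x$, and is $O(\tau^{1/4})$ in $L^4_{t,x}$. At the final time,
\[
(\cD G_p(\tau),\Phi_n)=-i\int_{-s_0}^{s_0}e^{ih^3\la_n(s_0-s)}e_n(s)\,ds .
\]
If $p=0$, then $e_n$ does not depend on $\nu$. Dominated convergence and \eqref{target} give $\cD G_0(\tau)\to\phi$ in $L^2(0,\ell)$. If $p\neq0$, the indices $n\le\nu/2$ contribute $O(\nu^{-1})$ to $\|\cD G_p(\tau)\|^2$. For $n>\nu/2$ we have $h^3\la_n\ge c\nu$, and an integration by parts in $s$ shows that these indices contribute $O(\nu^{-2})$. This proves \eqref{w0}.

\emph{Step 3: the nonlinear correction.} By \eqref{Yeq}, the function $y=Y+w^0+z$ solves \eqref{mild} if and only if
\begin{equation}\label{fix}
z=\kappa\,\cD\big(N(Y+w)-N(Y)\big),\qquad w=w^0+z .
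\end{equation}
We expand
\[
N(Y+w)-N(Y)=\big(2|Y|^2w+Y^2\bar w\big)+\big(2Y|w|^2+\bar Yw^2\big)+|w|^2w,
\]
and estimate the three groups by means of
\begin{align*}
\|Y^2w_1\|_{L^1_tL^2_x}&\le\|Y\|_{L^2_tL^\infty_x}^2\|w_1\|_{L^\infty_tL^2_x},\\
\|Yw_1w_2\|_{L^1_tL^2_x}&\le\|Y\|_{L^2_tL^\infty_x}\|w_1\|_{L^4_{t,x}}\|w_2\|_{L^4_{t,x}},\\
\|w_1w_2w_3\|_{L^{4/3}_{t,x}}&\le\|w_1\|_{L^4_{t,x}}\|w_2\|_{L^4_{t,x}}\|w_3\|_{L^4_{t,x}},
\end{align*}
which hold for all $w_1,w_2,w_3\in\cX_\tau$. Put $\mu=\eps^{1/2}+\|w^0\|_{L^4_{t,x}}$, so that $\mu\to0$. On the ball $\|z\|_{\cX_\tau}\le\mu$ we have $\|w\|_{L^\infty_tL^2_x}\le C$ and $\|w\|_{L^4_{t,x}}\le2\mu$. By \eqref{small} and Lemma \ref{str}, the right side of \eqref{fix} has norm at most $C\mu^2$ on this ball, and Lipschitz constant at most $C\mu^2$. For large $\nu$ it therefore has a fixed point in the ball. Since $Y(\tau)=0$, we conclude that
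\[
y(\tau)=w^0(\tau)+z(\tau)\to y_0+\phi\quad\text{in }L^2(0,\ell),
\]
while $\tau\to0$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{s5}

\begin{proof}[Proof of Theorem \ref{main}]
{\bf(a)} We first show that, for every $\kappa\ne0$ and $T>0$, each $y_0\in L^2(0,\ell)$ can be steered to $0$ in time $T$ by a control in $\cU_T$. Let $r$ be given by Theorem \ref{cost} for the time $T/2$. Choose a finite sum $\phi$ of eigenfunctions with $\|y_0+\phi\|<r/2$. By Proposition \ref{kick}, a smooth compactly supported control brings $y_0$ into the ball of radius $r$ at some time $\tau<T/2$. By Theorem \ref{cost}, a second control brings the state to $0$ at time $\tau+T/2$. From then on we take $f=0$. Each piece has compact support in its own time interval, so the whole control belongs to $\cU_T$.

Now let $y_0,y_1\in L^2(0,\ell)$. Steer $y_0$ to $0$ on $[0,T/2]$. Next, apply the same result with $\bar\kappa$ in place of $\kappa$. It gives a solution $\tilde y$, with control $\tilde f\in\cU_{T/2}$, that goes from $\bar y_1$ to $0$ in time $T/2$. For $T/2\le t\le T$, put
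\[
y(t)=\overline{\tilde y(T-t)},\qquad f(t)=\overline{\tilde f(T-t)} .
\]
This is a solution with coefficient $\kappa$, and it goes from $0$ to $y_1$. Concatenation proves (a).

{\bf(b)} Let $\kappa=0$ and $f\in L^2(0,T)$. The dual form of (I1) gives, for $t'<t$,
\[
\|S(-t)\cB f(t)-S(-t')\cB f(t')\|_{H^{-1}}\le C\|f\|_{L^2(t',t)},
\]
so the solution is continuous with values in $H^{-1}(0,\ell)$. The condition $Py_1=PS(T)y_0$ is necessary by \eqref{PB}. Conversely, assume that it holds, and write $S(-T)y_1-y_0=\sum z_n\Phi_n$. The equality $y(T)=y_1$ amounts to
\[
\int_0^Te^{-i\la_nt}f(t)\,dt=-i\,\frac{z_n}{b_n},\qquad n\ge1 .
\]
The right side is square summable. By our assumption, it takes the same value at $p$ and $q$ whenever $\la_p=\la_q$. By (I1) and (I2), the exponentials associated with the distinct eigenvalues form a Riesz sequence in $L^2(0,T)$. The moment problem therefore has a solution $f\in L^2(0,T)$. Finally, if $y_0,y_1\in L^2(0,\ell)$, we take $f=\cR(y_1-S(T)y_0)\in\cU_T$. The solution then lies in $\cX_T$ by Lemmas \ref{str} and \ref{adm}.
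\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} A. A. Agrachev and A. V. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, \emph{J. Math. Fluid Mech.} 7 (2005), 108--152.

\bibitem{AB0} K. Ammari and H. Bouzidi, Exact boundary controllability of the linear Biharmonic Schr\"odinger equation with variable coefficients, arXiv:2112.15196.

\bibitem{AB} K. Ammari and H. Bouzidi, Positive and negative exact boundary controllability results for the linear Biharmonic Schr\"odinger equation, arXiv:2204.11963.

\bibitem{Bo} M. Bournissou, Small-time local controllability of the bilinear Schr\"odinger equation, despite a quadratic obstruction, thanks to a cubic term, arXiv:2203.03955.

\bibitem{CC} R. A. Capistrano-Filho and M. Cavalcante, Stabilization and control for the biharmonic Schr\"odinger equation, arXiv:1807.05264.

\bibitem{CDS} R. Carles, E. Dumas and C. Sparber, Geometric optics and instability for NLS and Davey--Stewartson models, arXiv:1006.4701.

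\bibitem{CK} R. Carles and T. Kappeler, Norm-inflation for periodic NLS equations in negative Sobolev spaces, arXiv:1507.04218.

\bibitem{ChK} M. Christ and A. Kiselev, Maximal functions associated to filtrations, \emph{J. Funct. Anal.} 179 (2001), 409--425.

\bibitem{CoCr} J.-M. Coron and E. Cr\'epeau, Exact boundary controllability of a nonlinear KdV equation with critical lengths, \emph{J. Eur. Math. Soc.} 6 (2004), 367--398.

\bibitem{CKN} J.-M. Coron, A. Koenig and H.-M. Nguyen, On the small-time local controllability of a KdV system for critical lengths, \emph{J. Eur. Math. Soc.} 26 (2024), 1193--1253.

\bibitem{Ha} A. Haraux, S\'eries lacunaires et contr\^ole semi-interne des vibrations d'une plaque rectangulaire, \emph{J. Math. Pures Appl.} 68 (1989), 457--465.

\bibitem{Ka} V. I. Karpman, Stabilization of soliton instabilities by higher-order dispersion: fourth-order nonlinear Schr\"odinger-type equations, \emph{Phys. Rev. E} 53 (1996), R1336--R1339.

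\bibitem{KS} V. I. Karpman and A. G. Shagalov, Stability of solitons described by nonlinear Schr\"odinger-type equations with higher-order dispersion, \emph{Physica D} 144 (2000), 194--210.

\bibitem{KL} V. Komornik and P. Loreti, \emph{Fourier Series in Control Theory}, Springer, New York, 2005.

\bibitem{LZ} J. Li and C. Zheng, Non-homogeneous initial boundary value problems for the biharmonic Schr\"odinger equation on an interval, arXiv:2003.09337.

\bibitem{Ne} V. Nersesyan, Small-time global exact controllability of nonlinear Schr\"odinger equations on the circle with bilinear controls, arXiv:2611.29575.

\bibitem{NLS} \emph{Small-time global controllability of NLS on torus with localized internal control}, preprint, arXiv:2612.33071.

\bibitem{SZZ} Y. Song, J. Zheng and R. Zhou, Control and stabilization problem for a class of fourth-order nonlinear Schr\"odinger equation on boundaryless compact manifold, arXiv:2511.19890.

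\bibitem{ZL} L. Zhang and X. Li, Global exact controllability for Schr\"odinger equations with Lipschitz and logarithmic nonlinearities, arXiv:2610.27658.

\bibitem{ZZ} C. Zheng and Z. Zhou, Exact controllability for the fourth order Schr\"odinger equation, \emph{Chin. Ann. Math. Ser. B} 33 (2012), 395--404.

\bibitem{Zy} A. Zygmund, On Fourier coefficients and transforms of functions of two variables, \emph{Studia Math.} 50 (1974), 189--201.

\end{thebibliography}

\end{document}
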